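# Adaptive Design for Testing Gaussian Processes on $K$ Points: The Largest Gain Is $(\log K)^{2-o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive design chooses each experiment after seeing earlier responses. We ask how much this helps in testing one Gaussian process model against another from queries with Gaussian noise. For $K$ candidate queries, we show that every adaptive design can be replaced by a single randomized batch with the same budget, at a loss of $O(\log^2K)$ in squared Hellinger distance. The batch may depend on the null model, but it works for all Gaussian alternatives at once. The budget is divisible here; under bounded signal-to-noise ratio the result also holds for ordinary queries, with twice the budget. We construct models in which adaptivity gains $\Omega((\log K/\log\log K)^2)$, so the exponent two is exact. As applications, we bound the Fisher information of adaptive designs for kernel parameters. We also determine, up to logarithmic factors, the smallest linear functional of an RKHS element that an adaptive design can detect, when the nuisance component is Gaussian or unrestricted.

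## 1 Introduction

Experimental design decides where to spend a limited number of measurements. A basic choice is whether to commit to all of them in advance or to let responses guide later queries. We study this choice when the purpose of the experiment is a hypothesis test.

Let $\mathcal X$ be a set of $K\ge2$ candidate queries. A function $f$ on $\mathcal X$ is drawn once from a Gaussian process $P=\mathcal N(m,\Sigma)$, possibly degenerate. A query at $x$ with weight $w\ge0$ costs $w$ and returns
$$y=\sqrt w\,f(x)+\epsilon,\qquad \epsilon\sim\mathcal N(0,1),\tag{1}$$
with fresh noise. Weight one is an ordinary query. General weights are the usual relaxation of design theory.

Our starting point is the work of Mutný and Krause (2022) on a linear functional $\mathbf C\theta$ of an element $\theta$ of a reproducing kernel Hilbert space (RKHS). They motivate adaptive designs by sequential tests. They also identify an obstacle to analyzing such designs: once the nuisance part of $\theta$ is eliminated, the information matrix is no longer a sum over queries. The value of a query depends on which others have been made. We determine how far an adaptive design can exploit this dependence.

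**Sequential Experiment Design.** A *design* $\pi$ makes a finite number $n$ of queries. Each query is a measurable function of a random seed and the earlier responses, and the total weight never exceeds the budget $T$. Zero weights allow early stopping, and $n$ enters none of our bounds.

A design has $r$ *batches* if its queries form $r$ fixed consecutive blocks, each determined by the seed and the responses in earlier blocks. A *batch design* has $r=1$, and a *fixed design* is a deterministic batch design.

Let $P^\pi$ be the joint law of the seed and the responses. We measure how well $\pi$ separates two models by the squared Hellinger distance
$$H^\pi(P_0,P_1)=1-\int\sqrt{dP_0^\pi\,dP_1^\pi}.$$
It controls the error of the best test through $H\le\mathrm{TV}\le\sqrt{2H}$, and it satisfies $2H\le\mathrm{KL}$. Throughout, $k=\ln(2K)$, and $c,c'$ denote positive absolute constants.

**Contributions.** **A)** For every design and null model, we prove that one batch design retains a fraction $1/O(k^2)$ of $H$ against every Gaussian alternative. For designs with $r$ batches, the loss is also $O(rk)$. **B)** We show that $k^2$ is optimal up to a factor $O((\log\log K)^2)$, and that $k$ is optimal for any bounded number $r\ge2$ of batches. **C)** We extend the comparison to ordinary queries under bounded signal-to-noise ratio, and to Hölder processes on a cube with an additive error. **D)** We apply it to tests of linear functionals, to designs for kernel parameters, and to model selection.

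## 2 Background and Related Work

**Experiment Design: Classical Perspective.** Suppose that responses are independent under each hypothesis, given the queries. The chain rule then shows that the Kullback–Leibler and Fisher information of an adaptive design depend only on its expected allocation. This is why locally optimal designs are a benchmark for sequential ones (Chernoff, 1953, 1959).

In model (1) all responses share the random function $f$, so that argument does not apply. Locally optimal designs are nevertheless used for covariance parameters (Zhu and Stein, 2005). The usefulness of randomized allocations in testing linear hypotheses goes back to Kiefer (1958).

**Experiment Design: The Value of Adaptivity.** Krause and Guestrin (2007) bound the benefit of sequential design for Gaussian process prediction in terms of the entropy of the kernel parameters. Our question is how much adaptivity helps in learning about the kernel itself. Maiti et al. (2026) compare adaptive and fixed designs for best-arm identification.

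The closest lower bounds that we know of concern particular problems. Aaronson and Ambainis (2015) distinguish independent Gaussians from weakly correlated ones, with a bound in terms of the largest correlation. Acharya et al. (2022) bound interactive uniformity tests through operator and nuclear norms of information matrices, and exhibit a polynomial gain from interaction. Our comparison holds separately for every Gaussian pair.

Two results have a similar form in other models. Feedback at most doubles the capacity of a Gaussian channel (see Cover and Pombra, 1989), and adaptivity is unnecessary for testing linear codes (Ben-Sasson et al., 2005).

**Confidence sets.** Confidence widths that are valid for all adaptive designs must in general grow with the ambient dimension, even for one functional (Khamaru et al., 2021; Lattimore, 2023). We therefore do not use the adaptive confidence sets of Mutný and Krause (2022), and work with likelihoods instead.

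**Proof tools.** We borrow the exponential potential of online load balancing (Aspnes et al., 1997), the option of rejecting jobs (Bartal et al., 2000), and the method of mixtures (de la Peña et al., 2009). Our lower bound adapts the recursive series–parallel graphs used by Imase and Waxman (1991). The batch test in Section 7.1 combines standard weighted chi-squared tests (Ingster and Suslina, 2003) with Levin's multiscale sampling (see Goldreich, 2014).

## 3 Information Matrices

### 3.1 Allocations

An *allocation* $\mu\in\mathbb R_+^{\mathcal X}$ records the total weight placed at each point. Its cost is $|\mu|=\sum_x\mu(x)$. For a list of queries, let $X$ be the matrix whose row $t$ has the entry $\sqrt{w_t}$ in column $x_t$ and zeros elsewhere. For the model $P_i=\mathcal N(m_i,\Sigma_i)$, put
$$S_i=I+X\Sigma_iX^\top,\qquad W_i(\mu)=X^\top S_i^{-1}X .$$
For any factorization $\Sigma_i=F_iF_i^\top$, ridge regression gives
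$$\|v\|^2_{W_i(\mu)}:=v^\top W_i(\mu)v=\min_b\Big\{\sum_x\mu(x)(v-F_ib)_x^2+\|b\|^2\Big\}.\tag{2}$$
Hence $W_i$ depends only on $\mu$ and is increasing in $\mu$. It also satisfies $W_i(s\mu)\succeq sW_i(\mu)$ for $s\in[0,1]$.

Write $\delta=m_1-m_0$ and $\Delta=\Sigma_1-\Sigma_0$. The *cross information* of two allocations is
$$J(\mu,\mu')=\|\delta\|^2_{W_1(\mu')}+\operatorname{tr}\big(W_1(\mu')\,\Delta\,W_0(\mu)\,\Delta\big).\tag{3}$$
It is increasing in both arguments. We abbreviate $J(\mu)=J(\mu,\mu)$.

### 3.2 Adaptively collected data

Let $\mu_t$ be the allocation after $t$ queries. Let $\mathcal F_t$ be generated by the seed and the first $t$ responses.

**Lemma 1 (Likelihood bound).** *For every design there are vectors $u_t\in\mathbb R^{\mathcal X}$, determined by the first $t$ queries, and $\mathcal F_t$-measurable variables $e_t$, with the following properties. Under $P_0^\pi$, the variable $e_t$ is standard normal given $\mathcal F_{t-1}$. Moreover, $W_0(\mu_t)=\sum_{s\le t}u_su_s^\top$. With $\xi_t=\sum_{s\le t}u_se_s$, every stopping time $\tau\le n$ satisfies*
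$$H^\pi(P_0,P_1)\le2P_0^\pi(\tau<n)+\tfrac12\,\mathbb E_0\|\delta+\Delta\xi_\tau\|^2_{W_1(\mu_\tau)}.\tag{4}$$

The proof is in Appendix A.

## 4 Fixed Designs and their Testing Power

For a fixed design and $\tau=n$, the expectation in (4) equals $J(\mu)$. The resulting bound has the right order.

**Proposition 1 (Fixed Design).** *For every allocation $\mu$,*
$$\tfrac1{20}\min\{1,J(\mu)\}\le H^\mu(P_0,P_1)\le\min\{1,J(\mu)/4\}.$$

If a batch design draws its allocation from a distribution $\nu$, then $H^\nu=\int H^\mu\,d\nu(\mu)$.

## 5 Adaptive Designs and their Testing Power

An adaptive design can steer $\mu_t$ so that the norm in (4) is large in the direction of $\Delta\xi_t$. Our main result limits what this achieves.

**Theorem 2 (Adaptive Design).** *Let $P_0$ be a Gaussian process on $K$ points, and let $\pi$ be a design for model (1) with budget $T$ and $r$ batches. There is a batch design $\nu$ with budget $T$, depending only on $\pi$ and $P_0$, such that every Gaussian process $P_1$ satisfies*
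$$H^\pi(P_0,P_1)\le G\,H^\nu(P_0,P_1),\qquad G=2240\,k\min\{r,k\}.$$
*In particular, $G\le2240\ln^2(2K)$ for a fully adaptive design.*

The factor $G$ is independent of the budget and of the ranks and spectra of the kernels.

The proof, in Appendix B, reads (2) as a scheduling problem. Each point $x$ is a machine, and each increment $\Delta u_t$ is a job. Choosing $b$ in (2) distributes the job among the machines. If every fixed design has little information, duality provides a schedule with small load on every machine.

That schedule depends on future queries, so it would destroy the martingale property. We replace it by an online schedule, which costs one factor $k$. Each machine then carries a martingale, and taking the maximum over machines costs the second factor $k$.

## 6 Rounding, Geometry and Dimensions

### 6.1 Ordinary queries

Theorem 2 may use many small weights. These can be removed when the signal-to-noise ratio is bounded.

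**Theorem 3 (Unit weights).** *Let $T$ be an integer, let $\pi$ use only the weights $0$ and $1$, and suppose that $\Sigma_0(x,x)\le B$ for all $x$. There is a batch design $\nu$ with at most $2T$ queries of weight one such that*
$$H^\pi(P_0,P_1)\le(1+3B)\,G\,H^\nu(P_0,P_1)$$
*for every $P_1$ with $\Sigma_1(x,x)\le B$ and $\delta(x)^2\le B$ for all $x$.*

### 6.2 Continuous domains

On a cube, the number of points is replaced by a covering number.

**Corollary 4 (Hölder processes).** *Consider Gaussian processes on $[0,1]^D$ whose $\beta$-Hölder seminorm, taken in the maximum norm with $0<\beta\le1$, has second moment at most $L^2$. For every such $P_0$, every design $\pi$ with budget $T$ and every $\varepsilon>0$, there is a batch design $\nu$ with budget $T$ such that all $P_1$ in this class satisfy*
$$H^\pi(P_0,P_1)\le c\,(D/\beta)^2\ln^2(2+TL^2/\varepsilon)\,H^\nu(P_0,P_1)+\varepsilon .$$

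Both results are proved in Appendix C.

### 6.3 The gain and its dependence on $K$

Both logarithms in Theorem 2 reflect a real advantage of adaptivity.

**Theorem 5 (Lower bound).** *For all integers $h,d\ge1$ there are centered Gaussian processes $P_0,P_1$ on at most $2(2^dh)^h$ points with the following property. A design with $h+1$ batches and budget $2$ attains $H^\pi\ge1/80$, whereas every batch design with budget $4$ has*
$$H^\nu\le c\,\frac{\min\{h,\ln(2hd)\}}{h^2d}.$$

With $h=1$, two batches gain $\Omega(\log K)$, which matches Theorem 2 for bounded $r\ge2$. With $d=\lceil\log_2h\rceil$ and $h$ large, the gain is $\Omega(h^2)$, where $h\asymp\log K/\log\log K$. We may add points at which $f=0$ to reach any given large $K$. The largest possible gain on $K$ points therefore lies between
$$c'\Big(\frac{\log K}{\log\log K}\Big)^2\qquad\text{and}\qquad c\,\log^2K.$$
After rescaling, the same example applies to unit weights with $B=1$. The construction is in Appendix D.

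## 7 Applications

The proofs for this section are in Appendix E.

### 7.1 Testing linear functionals in an RKHS

Let $f(x)=\theta^\top\Phi(x)$, and let $\mathbf C$ be a bounded linear map from the RKHS onto $\mathbb R^p$. We use the projected data of Mutný and Krause (2022),
$$z(x)=(\mathbf C\mathbf C^\top)^{-1}\mathbf C\Phi(x),\qquad j(x)=\Phi(x)-\mathbf C^\top z(x).$$
Then $f(x)=z(x)^\top\alpha+j(x)^\top\theta$, where $\alpha=\mathbf C\theta$. We treat the nuisance term $j(x)^\top\theta$ in one of two ways.

- For $\lambda>0$, it is a centered Gaussian process with covariance $j(x)^\top j(x')/\lambda$, and error probabilities are averaged over it.
- For $\lambda=0$, it is unrestricted, and error bounds must hold for every value of it.

In both cases the information matrix $M(\mu)$ for $\alpha$ is given by
$$a^\top M(\mu)a=\inf_{b\in\ker\mathbf C}\Big\{\sum_x\mu(x)\big(z(x)^\top a+j(x)^\top b\big)^2+\lambda\|b\|^2\Big\}.\tag{5}$$
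For $\lambda>0$, this is their regularized information matrix minus $\lambda(\mathbf C\mathbf C^\top)^{-1}$.

Fix nonzero positive semidefinite matrices $Q_1,\dots,Q_q$. We test
$$\alpha=0\qquad\text{against}\qquad\max_i\alpha^\top Q_i\alpha\ge\varepsilon^2 .$$
This covers the Euclidean norm and the largest of finitely many functionals. Let $\varepsilon_{\rm ad}$ and $\varepsilon_{\rm batch}$ be the infima of the radii at which adaptive and batch designs with budget $T$ can keep both errors at most $1/4$. Define
$$\gamma=\inf_{\substack{\Gamma_1,\dots,\Gamma_q\succeq0\\ \sum_i\operatorname{tr}(Q_i\Gamma_i)=1}}\ \sup_{|\mu|\le T}\ \sum_i\big\|M(\mu)^{1/2}\Gamma_iM(\mu)^{1/2}\big\|_F .$$

**Theorem 6 (Detection radius).** *In model (1) on $K$ points, for every $\lambda\ge0$,*
$$\frac{c'}{k^2\gamma}\le\varepsilon_{\rm ad}^2\le\varepsilon_{\rm batch}^2\le\frac{c\,\ln^2(2pq)}{\gamma}.$$
*For $q=1$, the factor $k^2$ improves to $k$. If $\gamma=0$, both radii are infinite.*

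The main point is the first inequality, which allows any number of rounds and any nuisance dimension. For $\lambda=0$, the value $\gamma$ is proportional to $T$. The theorem then gives the adaptive query complexity up to logarithmic factors.

### 7.2 Locally optimal designs for kernel parameters

Let $m_\vartheta$ and $\Sigma_\vartheta$ be differentiable at an interior point $\vartheta_0$ of a finite-dimensional parameter set. Let $\mathcal I^\pi$ be the Fisher information of $\pi$ at $\vartheta_0$.

**Corollary 7 (Fisher information).** *The batch design of Theorem 2, applied with $P_0=P_{\vartheta_0}$, satisfies $\mathcal I^\pi\preceq4G\,\mathcal I^\nu$.*

Thus locally optimal randomized designs remain a benchmark for adaptive ones, within $O(\log^2K)$. This holds for every increasing criterion that is homogeneous of degree one, including the $A$-, $D$- and $E$-criteria in that normalization.

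### 7.3 Model selection from replicated processes

Suppose that independent draws of $f$ are examined one after another, each with budget $T$. Subjects in a population pharmacokinetic study are an example. The design may adapt both within and across draws.

**Corollary 8 (Number of draws).** *If such a design tests $P_0$ against $P_1$ with both errors at most $1/4$ using $R$ draws, then one fixed allocation does so using $O(R\log^2K)$ draws.*

## 8 Conclusion

For testing Gaussian processes on $K$ points, the largest gain from adaptivity is $(\log K)^{2-o(1)}$. Given the null model, a single batch comes this close to an adaptive design against all Gaussian alternatives.

Three questions remain open. The first is the $(\log\log K)^2$ gap between our bounds. The second is efficient computation of the batch, whose existence we obtain by duality. The third is a version of Theorem 6 for a deterministic norm constraint on $\theta$, which neither of our nuisance models covers.

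---

# Supplementary Material

We use Sion's minimax theorem: for a continuous convex–concave function on a product of convex sets, one of which is compact, the infimum and supremum may be interchanged.

## A Likelihoods: Proofs

### A.1 Proof of Lemma 1

Fix the seed. Given $f$, the density of the first $t$ responses is $\prod_{s\le t}\varphi(y_s-\sqrt{w_s}f(x_s))$, where $\varphi$ is the standard normal density. Integrating over $f\sim P_i$ gives the density formula of $\mathcal N(Xm_i,S_i)$, evaluated with the realized matrix $X$.

Let $S_0=AA^\top$ be the lower triangular Cholesky factorization. Put $e=A^{-1}(y-Xm_0)$, and let $u_s^\top$ be row $s$ of $A^{-1}X$. Leading blocks of the factorization do not change when queries are appended, so these definitions are consistent in $t$. The ratio of consecutive densities shows that $e_t$ is conditionally standard normal under $P_0^\pi$. Also,
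$$\sum_{s\le t}u_su_s^\top=W_0(\mu_t),\qquad \xi_t=X^\top g,\quad\text{where }g=S_0^{-1}(y-Xm_0).$$

Let $L_t$ be the likelihood ratio of $P_1^\pi$ to $P_0^\pi$ on $\mathcal F_t$. Since $y-Xm_1=S_1g-X(\delta+\Delta\xi_t)$, expanding the two Gaussian exponents gives
$$-2\ln L_t=\ln\det(S_0^{-1}S_1)-\xi_t^\top\Delta\xi_t-2\delta^\top\xi_t+\|\delta+\Delta\xi_t\|^2_{W_1(\mu_t)}.$$
The log-determinant is at most $\operatorname{tr}(S_0^{-1}S_1-I)=\operatorname{tr}(\Delta W_0(\mu_t))$.

Both $\xi_t$ and $\xi_t^\top\Delta\xi_t-\operatorname{tr}(\Delta W_0(\mu_t))$ are centered martingales. They are integrable because $\sum_t\|u_t\|^2\le T$. Optional stopping yields
$$\mathbb E_0[-\ln L_\tau]\le\tfrac12\,\mathbb E_0\|\delta+\Delta\xi_\tau\|^2_{W_1(\mu_\tau)}.$$

Put $H'=1-\mathbb E_0\sqrt{L_\tau}$ and $s=P_0^\pi(\tau<n)$. Then $\mathbb E_0(1-\sqrt{L_\tau})^2=2H'\le\mathbb E_0[-\ln L_\tau]$. By Cauchy–Schwarz,
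$$H^\pi\le s+\mathbb E_0\big[(1-\sqrt{L_\tau})\mathbf 1_{\tau=n}\big]\le s+H'+\sqrt{2H's}\le2s+2H'.$$
This proves (4). ∎

### A.2 Proof of Proposition 1

An affine map takes the two response laws to $\mathcal N(0,I)$ and $\mathcal N(g,\operatorname{diag}(s_i))$. Put $a_i=(s_i-1)^2/s_i$ and $b_i=g_i^2/(1+s_i)$. Then
$$J(\mu)=\sum_i(a_i+g_i^2/s_i).$$
Using $\ln s\le s-1$, we get
$$4H^\mu\le2\,\mathrm{KL}(P_0^\mu\|P_1^\mu)=\sum_i\big(1/s_i-1+\ln s_i+g_i^2/s_i\big)\le J(\mu).$$

For the other direction, Gaussian integration gives
$$(1-H^\mu)^{-4}=\prod_i(1+a_i/4)e^{b_i}\ge1+\tfrac14\sum_i\big(a_i+(4+a_i)b_i\big)\ge1+\tfrac14J(\mu),$$
because $(4+a_i)b_i=g_i^2(1+1/s_i)$. The function $1-(1+J/4)^{-1/4}$ is increasing and concave in $J$. It vanishes at $0$ and exceeds $1/20$ at $1$. ∎

## B Adaptive Designs: Proofs

Take finitely many alternatives $P_a$ with weights $\omega_a>0$. We index the objects of Section 3 by $a$, and write $H_a$ for the distance between $P_0$ and $P_a$.

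**Lemma 2 (Weighted comparison).** *Suppose that*
$$\sum_a\omega_a\min\{1,J_a(\mu,\mu')\}\le\rho\tag{6}$$
*whenever $\mu$ is a possible final allocation of $\pi$ and $|\mu'|=T$. Then*
$$\sum_a\omega_aH_a^\pi\le28\,k\min\{r,k\}\,\rho .$$

It suffices to treat $\rho>0$. The proof occupies B.1 and B.2.

### B.1 A predictable schedule

The *jobs* of alternative $a$ are $v_{a,0}=\delta_a$ and $v_{a,t}=\Delta_au_t$ for $1\le t\le n$. Assigning the vector $b$ to a job $v$ creates the load
$$\ell_{a,x}(v,b)=T(v-F_ab)_x^2+\|b\|^2$$
at the point $x$. We write $\ell_a(v,b)$ for the vector of these loads. By (2), (3) and Lemma 1, every nonzero $\eta\in\mathbb R_+^{\mathcal X}$ satisfies
$$\sum_{t=0}^n\min_b\langle\eta,\ell_a(v_{a,t},b)\rangle=|\eta|\,J_a\big(\mu_n,T\eta/|\eta|\big).\tag{7}$$

A *schedule* accepts an initial segment of the jobs of each alternative and assigns vectors $b_{a,t}$ to them. An alternative is *dropped* if one of its jobs is refused. Decisions about job $t\ge1$ must be $\mathcal F_{t-1}$-measurable, and those about job $0$ must be $\mathcal F_0$-measurable.

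Put $Q=4\min\{r,k\}\rho$. We claim that some schedule satisfies, on every path,
$$\max_x\sum_{(a,t)\text{ accepted}}\omega_a\ell_{a,x}(v_{a,t},b_{a,t})\le Q,\qquad\sum_{a\text{ dropped}}\omega_a\le Q.\tag{8}$$

*Case $r>k$.* Maintain a load vector $\Lambda$ and charges $p_a$, all initially zero. Define
$$\Psi(\Lambda)=\frac{2\rho}K\sum_xe^{\Lambda_x/(2\rho)},\qquad\eta=\nabla\Psi(\Lambda).$$
Thus $\Psi=2\rho|\eta|$, and initially $|\eta|=1$. Process the jobs in order of $t$, and in a fixed order of $a$ for each $t$.

Consider a job $v$ of an alternative $a$ that has not been dropped. For $s\in[0,1]$, let $b(s)$ minimize $\Psi(\Lambda+\omega_a\ell_a(sv,b))$, and let $\omega_a\chi(s)$ be the resulting increase of $\Psi$. The minimizer is unique by strict convexity. The function $\chi$ is continuous, and $\chi(0)=0$.

- If $p_a+\chi(1)\le1$, take $s=1$ and accept the job with $b(1)$.
- Otherwise take the smallest $s$ with $p_a+\chi(s)=1$, refuse the job, and drop $a$.

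In either case, add $\omega_a\ell_a(sv,b(s))$ to $\Lambda$ and $\chi(s)$ to $p_a$.

Let $\eta^+$ be the gradient just after this update, and let $\eta^*\ge\eta^+$ be the final gradient. The first-order condition for $b(s)$ says that it also minimizes $\langle\eta^+,\ell_a(sv,b)\rangle$. Convexity of $\Psi$ therefore gives
$$\chi(s)\le\langle\eta^+,\ell_a(sv,b(s))\rangle=s^2\min_b\langle\eta^+,\ell_a(v,b)\rangle\le\min_b\langle\eta^*,\ell_a(v,b)\rangle.$$
Sum this over the jobs of $a$. By (7), together with $p_a\le1$ and $|\eta^*|\ge1$, the final charges satisfy
$$p_a\le|\eta^*|\min\big\{1,J_a(\mu_n,T\eta^*/|\eta^*|)\big\}.$$
Now (6) yields
$$2\rho(|\eta^*|-1)=\sum_a\omega_ap_a\le\rho|\eta^*|,$$
so $|\eta^*|\le2$. Every final load is therefore at most $2\rho\ln(2K)$. A dropped alternative has charge one, so the dropped weight is at most $2\rho$. This proves (8) in this case.

*Case $r\le k$.* All jobs of a batch are known when that batch starts. Include job $0$ in the first batch. For each batch, choose scalars $s_a$ and vectors $b'_{a,t}$ that minimize
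$$\max_x\sum_a\omega_a\Big[(1-s_a)^2+\sum_{t\text{ in the batch}}\ell_{a,x}(s_av_{a,t},b'_{a,t})\Big].$$
The minimizer is unique and measurable.

Write the maximum over $x$ as a maximum over probability vectors $\eta$, and interchange it with the minimum. Since $\min_s\{(1-s)^2+s^2J\}=J/(1+J)\le\min\{1,J\}$, equations (6) and (7) bound the value by $\rho$.

Drop the alternatives with $s_a<1/2$. For those that remain, use $b_{a,t}=b'_{a,t}/s_a$. Each batch adds at most $4\rho$ to the dropped weight and to every load. This proves (8).

### B.2 Proof of Lemma 2

Let $\tau_a$ be the index of the last accepted job of $a$, or zero if there is none. This is a stopping time, and $\tau_a<n$ only if $a$ is dropped.

Put $e_0=1$. Let $g_{x,t}$ be the concatenation, over $a$, of the vectors
$$\sqrt{\omega_a}\,\big(\sqrt T(v_{a,t}-F_ab_{a,t})_x,\ b_{a,t}\big),$$
with zero in place of each job that is not accepted. By (8), $\sum_t\|g_{x,t}\|^2\le Q$ for every $x$.

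Choose a probability vector $\eta\ge\mu_n/T$. For each $a$, apply (2) with $b=\sum_{t\text{ accepted}}b_{a,t}e_t$. Since $\mu_{\tau_a}\le T\eta$,
$$\sum_a\omega_a\|\delta_a+\Delta_a\xi_{\tau_a}\|^2_{W_a(\mu_{\tau_a})}\le\sum_x\eta_x\Big\|\sum_{t=0}^ng_{x,t}e_t\Big\|^2\le2Q+2\max_x\|N_x\|^2,\tag{9}$$
where $N_x=\sum_{t\ge1}g_{x,t}e_t$. An alternative with no accepted job contributes zero on the left.

Put $V_x=\sum_{t\ge1}g_{x,t}g_{x,t}^\top$. Predictability gives $\mathbb E_0\exp(\zeta^\top N_x-\frac12\zeta^\top V_x\zeta)=1$ for every fixed $\zeta$. Integrating over $\zeta\sim\mathcal N(0,I/Q)$, we obtain
$$\mathbb E_0\Big[\det(I+V_x/Q)^{-1/2}\exp\big(\tfrac12N_x^\top(QI+V_x)^{-1}N_x\big)\Big]=1.$$
Since $\operatorname{tr}V_x\le Q$, this implies $\mathbb E_0\exp(\|N_x\|^2/(4Q))\le\sqrt e$. Jensen's inequality then gives
$$\mathbb E_0\max_x\|N_x\|^2\le4Q\ln(K\sqrt e)\le4Qk.$$
Combining (4), (8) and (9),
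$$\sum_a\omega_aH_a^\pi\le2Q+Q+4Qk\le7Qk.\qquad∎$$

### B.3 Proof of Theorem 2

Given $\mu$ and $\mu'$, put $\bar\mu=(\mu+\mu')/2$. For every model, $W(\mu)$ and $W(\mu')$ are at most $2W(\bar\mu)$. Hence $J_a(\mu,\mu')\le4J_a(\bar\mu)$.

By Proposition 1, condition (6) holds with $\rho=80\max_{|\mu|\le T}\sum_a\omega_aH_a^\mu$. Lemma 2 gives
$$\sum_a\omega_aH_a^\pi\le G\max_{|\mu|\le T}\sum_a\omega_aH_a^\mu\tag{10}$$
for all finite families of alternatives and all nonnegative weights.

The distributions on $\{|\mu|\le T\}$ form a weakly compact convex set, and $H_a^\mu$ is continuous in $\mu$. Thus each set $\{\nu:GH_a^\nu\ge H_a^\pi\}$ is closed. By (10) and the minimax theorem, any finite collection of these sets has a common point. By compactness, the sets for all Gaussian alternatives have a common point. ∎

## C Rounding and Discretization: Proofs

### C.1 Proof of Theorem 3

Let $\mu$ be a final allocation of $\pi$, so that $\mu$ is integral, and let $|\mu'|=T$. Let $\hat\mu$ count $T$ independent draws from $\mu'/T$. For every admissible alternative, we show that
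$$\min\{1,J(\mu,\mu')\}\le(2+10B)\,\mathbb E\min\{1,J(\mu+\hat\mu)\}.\tag{11}$$
If $J(\mu)\ge1$, this follows from monotonicity.

Otherwise, the eigenvalues $s_i$ of A.2 satisfy $(s_i-1)^2/s_i\le1$. Hence $s_i\le3$ and $W_0(\mu)\preceq3W_1(\mu)$. Since $\Sigma_iW_i\Sigma_i\preceq\Sigma_i$,
$$\Delta W_0(\mu)\Delta\preceq2\Sigma_0W_0(\mu)\Sigma_0+2\Sigma_1W_0(\mu)\Sigma_1\preceq2\Sigma_0+6\Sigma_1 .$$
The matrix $V=[\,\delta,\ \Delta W_0(\mu)^{1/2}\,]$ therefore has squared row norms at most $9B$.

Put $A=W_1(\mu')V$. Its rows $A_x$ vanish outside the support of $\mu'$. On that support, $W_1(\mu')$ is the inverse of the restriction of $\Sigma_1$ plus $\operatorname{diag}(1/\mu'(x))$. With sums taken over supports,
$$J:=J(\mu,\mu')=\langle A,V\rangle=\operatorname{tr}(A^\top\Sigma_1A)+\sum_x\|A_x\|^2/\mu'(x).$$

Define $\hat A_x=A_x\hat\mu(x)/\mu'(x)$ and $\hat J=J(\mu,\hat\mu)$, and put
$$N=\langle\hat A,V\rangle,\qquad D=\operatorname{tr}(\hat A^\top\Sigma_1\hat A)+\sum_x\|\hat A_x\|^2/\hat\mu(x).$$
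Cauchy–Schwarz gives $N^2\le D\hat J$. The matrix $\hat A$ is a sum of $T$ independent terms and has mean $A$. Bounding the variance of each term by its second moment gives
$$\mathbb EN=J,\qquad\mathbb EN^2\le J^2+9BJ,\qquad\mathbb ED\le(1+B)J.$$
Therefore
$$J\le\mathbb E\big[\sqrt{D\hat J}\,\mathbf 1_{\hat J\le1}\big]+\mathbb E\big[|N|\,\mathbf 1_{\hat J>1}\big]\le\sqrt{(\mathbb ED+\mathbb EN^2)\,\mathbb E\min\{1,\hat J\}}.$$
It follows that $\mathbb E\min\{1,\hat J\}\ge J/(1+10B+J)$. Since $\hat J\le J(\mu+\hat\mu)$, this proves (11).

Now repeat B.3 over integral allocations of cost at most $2T$, using (11) to verify (6). The resulting factor is $560(2+10B)k\min\{r,k\}\le(1+3B)G$. ∎

### C.2 Proof of Corollary 4

Take a grid of spacing $1/N$, where $N=1+\lfloor(2TL^2/\varepsilon)^{1/(2\beta)}\rfloor$. Let $\tilde\pi$ run $\pi$, but move each query to a nearest grid point.

Given $f$, the chain rule bounds the divergence between the two transcripts by $T/2$ times the largest squared change in $f$ caused by rounding. By convexity, the squared Hellinger distance between $P_i^\pi$ and $P_i^{\tilde\pi}$ is at most $TL^2N^{-2\beta}/4\le\varepsilon/8$.

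The triangle inequality for $\sqrt H$ gives $H^\pi\le3H^{\tilde\pi}+\varepsilon$. Apply Theorem 2 with $K=(N+1)^D$. ∎

## D Lower Bound: Proof of Theorem 5

### D.1 Construction

We build a rooted tree of depth $h$. Each internal node $v$ has a *branch* $(v,s)$ for every $s\in\{\pm1\}^d$. Each branch has $h$ children $(v,s,l)$, for $l=1,\dots,h$. Write $|v|$ for the depth of $v$. Let $\mathbf 1_v$ and $\mathbf 1_{v,s}$ indicate the leaves below a node and below a branch.

A *contrast* is a function $\sum_l\theta_l\mathbf 1_{(v,s,l)}$ with $\sum_l\theta_l=0$. For internal $v$ and $1\le j\le d$, put
$$z_{v,j}=d^{-1/2}\sum_ss_j\mathbf 1_{v,s}.$$
The set $\mathcal X$ consists of the leaves and one *probe* $x_{v,j}$ for each such pair $(v,j)$. It has at most $2(2^dh)^h$ points.

Take independent variables $a_{v,j}\sim\mathcal N(0,1)$ and $\zeta_{v,j}\sim\mathcal N(0,h^{|v|-1})$. Let $\beta$ be an independent centered isotropic Gaussian on the span of the contrasts, with a variance $\sigma^2$ chosen below. Define
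$$f(x_{v,j})=\sqrt{d\,h^{|v|+1}}\,a_{v,j},\qquad f|_{\rm leaves}=\beta+\sum_{v,j}(t\,a_{v,j}+\zeta_{v,j})z_{v,j}.$$
The model $P_0$ has $t=0$, and $P_1$ has $t=1/(h\sqrt d)$.

### D.2 The adaptive design

Start by selecting the root. At depth $i<h$ there are $h^i$ selected nodes. Query each of their probes with weight $1/(dh^{i+1})$, which returns $a_{v,j}+\epsilon$. Let $s(v)$ be the vector of signs of these responses, and select all children of $(v,s(v))$.

In the last batch, query each selected leaf with weight $h^{-h}$. The total cost is $2$.

Let $Y$ be $h^{-h/2}$ times the sum of the leaf responses. Every contrast sums to zero over the selected leaves, so
$$Y=\sum_{i<h}h^{-i}\sum_{\substack{v\text{ selected}\\|v|=i}}\frac{\langle t\,a_v+\zeta_v,\ s(v)\rangle}{\sqrt d}+\epsilon',\qquad\epsilon'\sim\mathcal N(0,1).$$
The $\zeta$ terms contribute an independent standard normal variable.

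Listed in query order, the products $a_{v,j}s_j(v)$ are independent. Each has mean $1/\sqrt\pi$ and variance at most one. Thus $\mathbb E_0Y=0$, $\mathbb E_1Y=1/\sqrt\pi$, $\mathbb E_0Y^2=2$ and $\mathbb E_1Y^2\le4$.

Cauchy–Schwarz gives $(\mathbb E_1Y-\mathbb E_0Y)^2\le4H(\mathbb E_0Y^2+\mathbb E_1Y^2)$. Hence this design has $H\ge1/80$.

### D.3 Fixed designs

It suffices to treat a fixed allocation with $|\mu|\le4$. By continuity, we may assume that it is positive everywhere. From now on $t=1/(h\sqrt d)$.

The probe responses have the same law under both models. Given those responses, the posterior means of the $a_{v,j}$ are independent and centered, with variances
$$\gamma_{v,j}\le\min\{1,\ dh^{|v|+1}\mu(x_{v,j})\}.$$
Put $S_{v,j}=\|z_{v,j}\|^2_{W_0(\mu)}$. Apply Proposition 1 to the leaves, conditionally on the probe responses. The conditional covariance under $P_1$ exceeds that under $P_0$ by a positive semidefinite matrix that is at most $t^2\sum z_{v,j}z_{v,j}^\top$. In particular, the conditional matrix $W_1$ is at most $W_0$. Averaging over the probe responses gives
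$$4H^\mu\le t^2\sum_{v,j}\gamma_{v,j}S_{v,j}+t^4\Big(\sum_{v,j}S_{v,j}\Big)^2.\tag{12}$$
At every leaf, $\sum_{v,j}z_{v,j}^2=h$. Thus $\sum S_{v,j}\le4h$, and the last term of (12) is at most $16t^2$. It remains to prove that
$$\sum_{v,j}\gamma_{v,j}S_{v,j}\le c\ln(2hd).\tag{13}$$

*Effective weights.* Set $g(x)=\mu(x)$ at the leaves, and define recursively
$$g(v,s)=\frac{h^2}{\sum_l1/g(v,s,l)},\qquad g(v)=\sum_sg(v,s).$$
Since $g(v,s)\le\sum_lg(v,s,l)$, the sum of $g(v)$ over each depth is at most $4$.

By adding contrasts, we can change $\mathbf 1_v$ into a function that is supported below $v$ and has squared $L^2(\mu)$ norm $g(v)$. The same holds for $\mathbf 1_{v,s}$ and $g(v,s)$. This follows by induction: give the children of a branch coefficients proportional to $1/g(v,s,l)$ and summing to $h$.

These coefficients lie in $[0,h]$. All combinations of contrasts used below are therefore bounded in terms of $h$ and $d$ alone. Their penalties in (2) tend to zero as $\sigma\to\infty$, uniformly in $\mu$. We fix $\sigma$ so that they contribute at most one to (13), and omit them from the estimates.

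Put $\varrho(v)=h^{|v|}g(v)$ and $\varrho(v,s)=h^{|v|}g(v,s)$. We split the internal nodes into three classes.

*Nodes with $\varrho(v)\le1/h$.* Here $S_{v,j}\le g(v)/d$, so $\gamma_{v,j}S_{v,j}\le\mu(x_{v,j})$. These nodes contribute at most $4$.

*Nodes with $\varrho(v)>dh^2$.* Absorbing $z_{v,j}$ into the coefficient $\zeta_{v,j}$ in (2) gives $S_{v,j}\le h^{1-|v|}$. Hence $\sum_jS_{v,j}\le g(v)/h$. These nodes also contribute at most $4$.

*The remaining nodes.* Let $s^*$ maximize $g(v,s)$, and put $g^-(v)=g(v)-g(v,s^*)$. Write
$$\sqrt d\,z_{v,j}=s_j^*\mathbf 1_v+\sum_{s\ne s^*}(s_j-s_j^*)\mathbf 1_{v,s}.$$
The branches have disjoint supports, so
$$\sum_jS_{v,j}\le2\|\mathbf 1_v\|^2_{W_0(\mu)}+8g^-(v).\tag{14}$$

The indicator of a child $(v,s,l)$ differs from $\mathbf 1_{v,s}/h$ by a contrast. Its squared $W_0(\mu)$ norm is therefore at most $g(v,s)/h^2$. Each positive depth contributes at most $4/h$ to $\sum_v\|\mathbf 1_v\|^2_{W_0(\mu)}$, and the root contributes at most $4$. The first terms in (14) thus sum to at most $16$.

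For the second terms, fix $A>0$ and define
$$\phi(\varrho)=\frac{\varrho}{1+\varrho/A},\qquad U_i=h^{-i}\sum_{|v|=i}\phi(\varrho(v)).$$
The number $\varrho(v,s)$ is the harmonic mean of the values $\varrho(v,s,l)$. The function $u\mapsto\phi(1/u)=1/(u+1/A)$ is convex. Jensen's inequality gives
$$U_{i+1}-U_i\ge h^{-i}\sum_{|v|=i}\Big[\sum_s\phi(\varrho(v,s))-\phi(\varrho(v))\Big].$$
The bracket equals
$$\sum_s\varrho(v,s)\,\frac{(\varrho(v)-\varrho(v,s))/A}{(1+\varrho(v,s)/A)(1+\varrho(v)/A)},$$
which is nonnegative. If $A/2<\varrho(v)\le A$ and $s\ne s^*$, the fraction is at least $1/16$. Since $U_0\ge0$ and $U_h\le4$, telescoping yields
$$\sum_{v:\ A/2<\varrho(v)\le A}g^-(v)\le64.$$
The interval $(1/h,dh^2]$ is covered by $O(\ln(2hd))$ such ranges. This proves (13), and with it Theorem 5. ∎

For the version with unit weights, divide $f$ by $\sqrt R$ and multiply all weights by $R$. Take $R$ to be a multiple of $dh^h$ that is large enough to make every variance at most one. The adaptive weights are then integers, and both bounds are unchanged.

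## E Applications: Proofs

### E.1 Theorem 6: lower bound

First let $\lambda>0$. Let $P_0$ be the nuisance process, and let $Z$ have rows $z(x)^\top$. Then $M(\mu)=Z^\top W_0(\mu)Z$.

Suppose that a design tests at radius $\varepsilon$. Fix feasible $\Gamma_1,\dots,\Gamma_q$ and put $\omega_i=\operatorname{tr}(Q_i\Gamma_i)$. For $\omega_i>0$, obtain $P_i$ by adding the independent signal $Z\alpha$, where
$$\alpha\sim\mathcal N(0,100\varepsilon^2\Gamma_i/\omega_i).$$
Markov's inequality gives
$$\Pr(\alpha^\top Q_i\alpha<\varepsilon^2)\le\sqrt e\ \mathbb E\,e^{-\alpha^\top Q_i\alpha/(2\varepsilon^2)}\le\sqrt{e/101}<1/6.$$
The total variation between $P_0^\pi$ and $P_i^\pi$ is thus at least $\frac34\cdot\frac56-\frac14=\frac38$. Hence $H_i^\pi\ge1/15$.

Since $W_i\preceq W_0$,
$$\sqrt{J_i(\mu)}\le100\,\varepsilon^2\omega_i^{-1}\big\|M(\mu)^{1/2}\Gamma_iM(\mu)^{1/2}\big\|_F .$$
Proposition 1 gives $H_i^\mu\le\sqrt{J_i(\mu)}$. By (10),
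$$\frac1{15}\le100\,G\varepsilon^2\sup_{|\mu|\le T}\sum_i\big\|M(\mu)^{1/2}\Gamma_iM(\mu)^{1/2}\big\|_F.$$
Take the infimum over the $\Gamma_i$. For $q=1$, use $H_1^\mu\le J_1(\mu)$ instead, which replaces $G$ by $\sqrt G$ up to a constant.

A test that is valid for $\lambda=0$ is valid for every $\lambda>0$. As $\lambda\downarrow0$, the sum above decreases pointwise to its value at $\lambda=0$. For continuous functions that decrease on a compact set, the maxima converge to the supremum of the limit. This proves the case $\lambda=0$. ∎

### E.2 Theorem 6: upper bound

Assume that $\gamma>0$.

*A list of experiments.* Consider the tuples $(M^{1/2}B_iM^{1/2})_{i\le q}$, where $B_i\succeq0$, $\|B_i\|_F\le1$, and $0\preceq M\preceq M(\mu)$ for some $|\mu|\le T$. They form a compact set, because (5) is upper semicontinuous in $\mu$.

By the minimax theorem, the convex hull of this set contains a tuple $(A_i)$ with $\sum_i\operatorname{tr}(\Gamma_iA_i)\ge\gamma$ for all feasible $(\Gamma_i)$. Rank-one choices show that $A_i\succeq\gamma Q_i$ for every $i$.

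By Carathéodory's theorem, $N_0=qp^2+1$ atoms suffice. Repeat an atom of probability $s$ exactly $\lceil N_0s\rceil$ times. This gives a list of $N\le2N_0$ entries $(\mu,M,B_1,\dots,B_q)$ over which the average of $M^{1/2}B_iM^{1/2}$ is at least $\gamma Q_i/2$.

*The design.* Let $L=\lceil\log_2N\rceil$. For each $l=0,\dots,L$, draw $3\cdot2^l$ entries independently and uniformly. Run each with the allocation $s_l\mu$, where $s_l=1/(3(L+1)2^l)$. The total cost is at most $T$.

A run yields a linear statistic with law $\mathcal N(M'\alpha,M')$, where $M'=M(s_l\mu)\succeq s_lM$. For $\lambda>0$, the statistic is $Z^\top X^\top S_0^{-1}y$. For $\lambda=0$, replace $S_0^{-1}$ by the projection orthogonal to all nuisance responses.

Multiply the statistic by $(s_lM)^{1/2}M'^{\dagger}$. Its covariance is then at most $I$, so adding independent Gaussian noise produces
$$Y\sim\mathcal N\big((s_lM)^{1/2}\alpha,\ I\big).$$
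Put $u=\ln(48qN)$. Reject if $Y^\top B_iY>\operatorname{tr}B_i+4u$ for some run and some $i$.

We use Lemma 1 of Laurent and Massart (2000). For standard normal $g$ and $B\succeq0$, each of the events
$$g^\top Bg>\operatorname{tr}B+2\|B\|_F\sqrt u+2\|B\|u,\qquad g^\top Bg<\operatorname{tr}B-2\|B\|_F\sqrt u$$
has probability at most $e^{-u}$. There are at most $12N$ runs, so the error under the null is at most $12Nqe^{-u}=1/4$.

*Power.* Suppose that $\alpha^\top Q_i\alpha\ge\varepsilon^2$. Give each list entry the value
$$v=4\,\alpha^\top M^{1/2}B_iM^{1/2}\alpha/(\gamma\varepsilon^2).$$
These values have average at least $2$. Let $f_l$ be the fraction of entries with $v\ge2^l$.

We claim that $\sum_{l=0}^L2^lf_l\ge1$. This is immediate if $f_L>0$. Otherwise it follows by averaging the inequality $v\le1+\sum_l2^l\mathbf 1_{v\ge2^l}$.

With probability at least $1-e^{-3}$, some draw at some level $l$ therefore has $v\ge2^l$. Condition on the draws and fix one such run. Its noncentrality $b=(\mathbb EY)^\top B_i\,\mathbb EY$ is at least $\gamma\varepsilon^2/(12(L+1))$. With probability at least $1-2e^{-u}$,
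$$Y^\top B_iY\ge\operatorname{tr}B_i-2\sqrt u-2\sqrt{2ub}+b.$$
This exceeds the threshold when $b\ge20u$, which holds if $\varepsilon^2\ge240(L+1)u/\gamma$. The error under the alternative is then at most $e^{-3}+2e^{-u}<1/4$. We used no independence between the responses of different runs. ∎

### E.3 Proof of Corollary 7

Take $P_1=P_{\vartheta_0+sv}$ and let $s\to0$. The likelihood in A.1 is pointwise differentiable in the parameter. Since $H^\pi=\frac12\mathbb E_0(1-\sqrt{L_n})^2$, Fatou's lemma gives
$$\liminf_{s\to0}s^{-2}H^\pi\ge\tfrac18v^\top\mathcal I^\pi v.$$

Let $\dot m$ and $\dot\Sigma$ be the derivatives in the direction $v$. For a fixed allocation,
$$s^{-2}J(\mu)\to\|\dot m\|^2_{W_0(\mu)}+\operatorname{tr}\big((W_0(\mu)\dot\Sigma)^2\big)\le2v^\top\mathcal I^\mu v.$$
The convergence is bounded because $W_i(\mu)\preceq TI$. Theorem 2 and the bound $H^\mu\le J(\mu)/4$ now give $v^\top\mathcal I^\pi v\le4G\,v^\top\mathcal I^\nu v$. ∎

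### E.4 Proof of Corollary 8

Put $\bar H=\max_{|\mu|\le T}H^\mu$ and $G=2240k^2$. Given any history, the experiment on the next draw has Hellinger affinity $1-H\ge\max\{0,1-G\bar H\}$, by Theorem 2. Integrating backwards over the draws shows that the whole transcript has $H\le RG\bar H$.

A test with both errors at most $1/4$ requires $H\ge1/8$. Hence $\bar H\ge1/(8RG)$.

Use a maximizing allocation on $R'=\lceil16RG\rceil$ draws. The two errors of the likelihood ratio test sum to at most $(1-\bar H)^{R'}\le e^{-2}<1/4$. ∎
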